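# Distributed semi-definite programming with diagonal constraints: subpolynomial communication per link on trees with small overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $m$ agents must exchange to solve a semi-definite program with diagonal constraints whose cost is split into overlapping private blocks. The agents form a known tree with the running intersection property, and each shares at most $s$ variables. Each block has entrywise $\ell_1$ norm at most one, and local computation is not charged. We give a deterministic algorithm that returns an exactly feasible solution within $\varepsilon$ of the global optimum, for every such cost and under arbitrary finite message delays. Whenever $s\log(1/\varepsilon)=m^{o(1)}$, every link carries only $m^{o(1)}$ bits, however many private variables the agents hold. The standard worst-case bound for interior-point message passing is at least of order $\sqrt m$. The main tool is a cutting-plane method for sums of convex Lipschitz functions that queries each summand a number of times nearly linear in that summand's own dimension. We also show that interaction is necessary. For two agents with blocks of unrestricted size and sign, large $s$ and small $\varepsilon$, a single message that determines the optimal value within $\varepsilon$ takes $\exp(\Theta(s\min\{s,1/\varepsilon\}))$ bits, up to a factor $\log(1/\varepsilon)$ in the exponent.

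**Index Terms.** Semi-definite programming with diagonal constraints, distributed optimization, asynchronous algorithms, communication complexity, cutting planes.

## I. Introduction

Semi-definite programming (SDP) with diagonal constraints is the standard relaxation of the maximum cut problem [2]. Large instances are usually solved through the Burer–Monteiro factorization [3]. For $n$ variables and rank above $\sqrt{2n}$, this factorization has no spurious local minima for almost every cost [4], although exceptional costs exist [5].

Jiang, Zeng, Sun and Chen [1] consider a cost that is divided into overlapping blocks held by different agents. They run the factorized iteration by passing messages between parents and children in a tree, and prove that an asynchronous version approaches critical points when the delays have a known bound. They give no bound on communication. They close with two directions for further work: balancing local computation against communication, and allowing general linear constraints.

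The first direction leads to a basic question. Suppose that each of $m$ agents shares only a few variables and may compute as much as it likes. How much must cross a link before the agents hold a highly accurate global optimum?

The known guarantees are polynomial in $m$, in $1/\varepsilon$, or in a condition number. First-order splitting methods [6], [7] send short messages, but have no condition-free guarantee that is logarithmic in $1/\varepsilon$. Interior-point message passing [8], [9] uses every link in every Newton step, and the standard bound on the number of steps is at least of order $\sqrt m\log(1/\varepsilon)$. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [10] and Ghadiri et al. [11]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of queries, or of bits written on a common blackboard. On a tree, relaying these queries to one coordinator can put order $m$ messages on a link, and order $m^2$ on a path in total.

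This paper shows that polynomial growth in $m$ can be avoided. Its contributions are the following.

- We give an asynchronous algorithm for a known tree with the running intersection property, normalized costs, and at most $s$ shared variables per agent. For each integer $1\le L\le\log_2m$, it finds a feasible $\varepsilon$-optimal solution with at most
$$m^{1/L}\big(Cs\log(sm/\varepsilon)\big)^{2L+2}$$
bits on every link. For a suitable $L$ this is $m^{o(1)}$ when $s\log(1/\varepsilon)=m^{o(1)}$. To our knowledge it is the first subpolynomial bound at high accuracy. It needs no genericity, condition number or delay bound. General bounded local constraints are allowed if the overlaps only have to agree within $\varepsilon$.
- We give a cutting-plane method for a sum of convex Lipschitz functions that queries *every* summand a number of times nearly linear in its own dimension. The bounds of [10], [11] control the total number of queries, or one weighted total fixed in advance.
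- For two agents with blocks of unrestricted size and sign, large $s$ and small $\varepsilon$, we determine the length of a one-message summary of a block, up to a logarithmic factor in the exponent. It is exponential in $s\min\{s,1/\varepsilon\}$.

The algorithm does not use the factorization of [1]. We count communication only, claim no bound on local running time, and report no simulations.

Section II fixes notation. Section III gives the problem, the algorithms and the theorems. Section IV contains the proofs, and Section V concludes.

## II. Mathematical Notations

We write $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector or matrix, and $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. A correlation matrix is a positive semi-definite matrix with unit diagonal. Put $\mathbb B^d=[-1,1]^d$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

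A function $g:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and 1-Lipschitz for $\|\cdot\|_1$. Its subgradients then lie in $\mathbb B^d$. An *$\eta$-answer* for $g$ at $a\in\mathbb B^d$ is an affine function $A$ with slope in $\mathbb B^d$ such that
$$A\le g\ \text{ on }\mathbb B^d,\qquad A(a)\ge g(a)-\eta .$$

For probability densities, $\mathrm{Ent}(q)=-\int q\log q$ and $\mathrm{KL}(q'\|q)=\int q'\log(q'/q)$. For a convex body $P$ define
$$h_P(z)=\inf_\lambda\ \log\int_P\exp\big(\lambda\cdot(y-z)\big)\,dy .$$
This is the negative of the entropic barrier [12]. We use two standard facts.

**(F1)** The function $h_P$ is upper semicontinuous and equals $-\infty$ outside the interior of $P$. At an interior point $z$, it is the largest entropy of a density on $P$ with mean $z$. The maximum is attained by a density proportional to $\exp(\lambda\cdot y)$ on $P$ [12].

**(F2)** A log-concave density gives mass at least $1/\mathrm e$ to each closed half-space that contains its mean. This is Grünbaum's inequality in the form of [13].

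## III. Problem Description and Distributed Algorithm Design

### A. Problem description and transformation

There are $m\ge2$ agents. Agent $i$ has an index set $J_i$ and a private symmetric matrix $M^i$ indexed by $J_i$. The sets $J_i$ cover $\{1,\dots,n\}$. Let $\mathcal F_i$ be the set of correlation matrices indexed by $J_i$. The problem is
$$\mathrm{opt}=\min\Big\{\sum_i\langle M^i,X^i\rangle:\ X^i\in\mathcal F_i,\ \ X^i_{ab}=X^j_{ab}\ \text{ for all } a,b\in J_i\cap J_j\Big\}.\tag{1}$$
Let $S_i$ be the set of indices in $J_i$ that also belong to another agent.

**Assumption 1.**

1. The communication graph is a tree. For each index, the agents that hold it form a subtree (the running intersection property).
2. For all $i$, $|S_i|\le s$ and $\|M^i\|_1\le1$, where $s\ge1$.
3. All agents know the tree, the sets $S_i$, the bound $s$ and the accuracy $\varepsilon\in(0,1/2]$.
4. Each message arrives after a finite delay. The delays are otherwise arbitrary.

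By part 1 and chordal completion [14], feasible blocks in (1) extend to an $n\times n$ correlation matrix. So (1) is the usual SDP with diagonal constraints. The norm bound in part 2 fixes the scale of $\varepsilon$. The sizes $|J_i|$ and the degrees in the tree are unrestricted.

We transform (1) into a problem in link variables. Replace each agent by a path with one node for each of its links, and attach each link to its own node. The new tree has $N=2(m-1)$ nodes and maximum degree at most three. An agent simulates all its nodes without communication.

The first node of agent $i$ holds a matrix $Y\in\mathcal F_i$ with cost $c_\nu(Y)=\langle M^i,Y\rangle$. Each of its other nodes holds a symmetric matrix indexed by $S_i$, with entries in $[-1,1]$ and cost zero. A link inside agent $i$ has index set $S_i$. A link between agents $i$ and $j$ has index set $J_i\cap J_j$. Let $Y_e$ list the upper triangular entries of $Y$ on the index set of link $e$, padded with zeros to length $d=s(s+1)/2$. With $\rho=24sm^2/\varepsilon$, define for each node $\nu$
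$$f_\nu\big((x_e)_{e\ni\nu}\big)=\min_Y\Big\{\frac{c_\nu(Y)}\rho+\sum_{e\ni\nu}\|Y_e-x_e\|_1\Big\}.\tag{2}$$
This function is admissible and is known to the agent that simulates $\nu$. We therefore study
$$\min\Big\{\sum_\nu f_\nu\big((x_e)_{e\ni\nu}\big):\ x_e\in\mathbb B^d\ \text{ for every link }e\Big\}.\tag{3}$$

### B. Balanced cutting-plane algorithm

First consider a coordinator that can obtain $\eta$-answers, $0<\eta\le1$, for admissible functions $g_1,\dots,g_K$ of dimensions $d_j\ge1$. It knows a nonempty compact convex set $\mathcal X\subset\Theta:=\prod_j\mathbb B^{d_j}$ and seeks
$$g^*=\min_{x\in\mathcal X}\sum_jg_j(x_j).$$

From the pairs $(a,A)$ of queries and answers recorded for $g_j$, it forms
$$\varphi_j(x)=\max_{(a,A)}A(x),\qquad \psi_j(\theta)=\max_{(a,A)}\{\theta\cdot a-A(a)-\eta\}.$$
Both functions are admissible. They are lower models of $g_j$ and of its conjugate. Define
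$$\alpha=\min_{x\in\mathcal X}\sum_j\varphi_j(x_j),\qquad \beta=\min_{x\in\mathcal X}\max_{\theta\in\Theta}\sum_j\big(\theta_j\cdot x_j-\psi_j(\theta_j)\big).\tag{4}$$
Let $\sigma(\theta)=\min_{x\in\mathcal X}\theta\cdot x$, which is concave, and define the closed convex sets
$$P_j=\big\{(x,\theta,p):\ x,\theta\in[-2,2]^{d_j},\ \ \varphi_j(x)+\psi_j(\theta)\le p\le5d_j\big\},$$
$$\mathcal C=\Big\{z=(x_j,\theta_j,p_j)_{j\le K}:\ x\in\mathcal X,\ \theta\in\Theta,\ \sum_jp_j\le\sigma(\theta)-K\eta\Big\}.$$
The polytopes $P_j$ shrink as answers arrive, while $\mathcal C$ is fixed. Put $H_j=(2d_j+1)\log(12d_j^2/\eta)$.

**Algorithm 1 (balanced cutting planes).**

1. Query every $g_j$ at $0$, and set $w_j=1/H_j$.
2. While $\beta-\alpha>2K\eta$, perform the following pass.
   - Let $z$ maximize $\sum_jw_jh_{P_j}(z_j)$ over $\mathcal C$.
   - Choose $j$ with $p_j\le\theta_j\cdot x_j-\eta$.
   - Query $g_j$ at $x_j$, record the answer, and multiply $w_j$ by $1+1/(5H_j)$.
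3. Return the models $\varphi_j$ and a point $\hat x$ that attains the minimum defining $\beta$.

**Theorem 1.** For admissible $g_j$ and any valid $\eta$-answers, Algorithm 1 is well defined. It queries each $g_j$ at most $2+6H_j\log(2K)$ times, and ends with
$$\alpha\le g^*\le\sum_jg_j(\hat x_j)\le\alpha+2K\eta .$$

**Remark 1.** The coordinate $p_j$ stands for the sum of $g_j$ at $x_j$ and its conjugate at $\theta_j$. By the Fenchel–Young inequality, that sum is at least $\theta_j\cdot x_j$. Every point of $\mathcal C$ violates this inequality for some $j$, so the coordinator can see which query will produce a cut. Raising $w_j$ makes later cuts on the same summand count for more, which limits their number. The entropic barrier on outer approximations comes from [10], and fixed weights on the summands from [11]. Multiplicative reweighting is familiar from Clarkson's algorithm [15].

### C. Distributed asynchronous algorithm

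Consider (3) on any known tree with $N\ge2$ nodes and maximum degree at most three, where node $\nu$ knows an admissible $f_\nu$. Subtracting constants does not change the minimizers, so the algorithm may assume $f_\nu(0)=0$.

A *cluster* is a connected set of nodes with at most three links leaving it. For a cluster $U$ and values $y$ on those links, let $g_U(y)$ be the minimum of $\sum_{\nu\in U}f_\nu$ over the variables $x_e\in\mathbb B^d$ of the links inside $U$. Each coordinate of $y$ enters only one summand, so $g_U$ is admissible. We use a tree partition of a standard kind [16].

**Lemma 1.** Let $k\ge2$ be an integer. Every cluster $U$ with $|U|\ge2$ can be partitioned into at most $10k$ clusters, each of which is a single node or has at most $|U|/k$ nodes.

Fix an integer $1\le L\le\log_2N$ and put $k=\lceil N^{1/L}\rceil$. The whole tree is the cluster of level $0$. Split each level-$\ell$ cluster with at least two nodes into *parts* of level $\ell+1$ by Lemma 1. Only levels $\ell\le L-1$ are split. Choose a *leader* node in every cluster.

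For a target accuracy $\delta\in(0,1/2]$, put
$$\eta_\ell=\frac{\delta}{N(40k)^\ell},\qquad\gamma=\frac{\eta_L}{30d}.$$
A bar over a vector denotes rounding toward zero to the grid $\gamma\mathbb Z$.

Let $U$ have parts $U_1,\dots,U_K$. Let $\mathcal X(y)$ consist of the tuples of boundary values of the parts obtained by putting $y$ on the links leaving $U$ and any point of $\mathbb B^d$ on each link between two parts. Then
$$g_U(y)=\min_{x\in\mathcal X(y)}\sum_jg_{U_j}(x_j).\tag{5}$$

**Algorithm 2 (from the view of the leader of a level-$\ell$ cluster $U$).** The process starts with a Fix request to the whole tree. On a request Evaluate$(y)$ or Fix$(y)$, proceed as follows.

1. Suppose that $U=\{\nu\}$. On Fix, store $y$. On Evaluate, take a supporting affine function of $f_\nu$ at $y$ and go to step 3.
2. Otherwise run Algorithm 1 on (5) with $\eta=\eta_{\ell+1}$. To query $g_{U_j}$ at $a$, send Evaluate$(\bar a)$ to the leader of $U_j$ and wait for the reply. When the run ends:
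   - On Fix, round $\hat x$ to the grid and send each part a Fix request with its boundary values.
   - On Evaluate, take a supporting affine function at $y$ of $G(y')=\min_{x\in\mathcal X(y')}\sum_j\varphi_j(x_j)$ and go to step 3.
3. (Evaluate only.) If the affine function is $y'\mapsto b+\xi\cdot y'$, reply with $y'\mapsto b^-+\bar\xi\cdot y'$. Here $b^-$ is the largest grid point not exceeding $b-3d\gamma$.

Returning affine minorants of value functions is the principle of nested Benders decomposition [17]. The gain comes from Theorem 1: splitting a cluster into many parts costs each part only a logarithmic factor in the number of parts.

**Theorem 2.** On a known tree with $N\ge2$ nodes, maximum degree at most three and admissible $f_\nu$, Algorithm 2 terminates under arbitrary finite delays. The two ends of each link store the same value, and these values solve (3) within $\delta$. Each link carries at most
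$$N^{1/L}\big(Cd\log^2(dN/\delta)\big)^{L+1}\ \text{ bits}.$$

To solve (1), apply Algorithm 2 to (2) with $\delta=\varepsilon/(2\rho)$. Agent $i$ takes for $X^i$ a minimizer in (2) at its first node.

A final *repair pass* makes the overlaps agree exactly. Put $\Delta=3m/\rho$ and $\tau=2s\Delta$, and root the tree of agents. For each off-diagonal entry held by several agents, the holder nearest the root rounds its value toward zero to a multiple of $\Delta$ and passes it down. All holders overwrite that entry and its transpose. If $\tilde X^i$ is the result, agent $i$ outputs $(\tilde X^i+\tau I)/(1+\tau)$.

**Theorem 3 (main result).** Let Assumption 1 hold, and let $1\le L\le\log_2m$ be an integer.

(a) The output is feasible for (1) and has cost at most $\mathrm{opt}+\varepsilon$. Every link carries at most
$$m^{1/L}\big(Cs\log(sm/\varepsilon)\big)^{2L+2}\ \text{ bits}.\tag{6}$$

(b) Let each $\mathcal F_i$ instead be any private compact convex set of symmetric matrices with entries in $[-1,1]$, and suppose that (1) is feasible. Without the repair pass, and within the bound (6), the agents obtain $X^i\in\mathcal F_i$ with total cost at most $\mathrm{opt}+\varepsilon$ whose common entries differ by at most $\varepsilon$.

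**Remark 2.** Put $R=Cs\log(sm/\varepsilon)$, with $C$ large enough that $R\ge4$. The choice $L=\lceil\sqrt{\log m/\log R}\,\rceil$ bounds (6) by
$$R^4\exp\big(3\sqrt{\log m\,\log R}\,\big).$$
This is $m^{o(1)}$ when $s\log(1/\varepsilon)=m^{o(1)}$, and the total communication is then $m^{1+o(1)}$. Part (b) covers bounded semi-definite blocks with arbitrary local linear constraints, without a Slater condition.

**Remark 3.** The algorithm tolerates delays because it is driven by requests and replies, so a slow link delays completion without changing the output. With unit delays and instantaneous local computation, it finishes in time $m^{1+o(1)}$ in the regime of Remark 2. On a path, a single sweep already takes time of order $m$. On shallow trees, interior-point message passing can finish sooner, although its bound on link load is larger.

### D. Algorithms with a single message

In a linear system, an agent can summarize its block once, by a Schur complement. No comparably short summary exists for (1).

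Consider two agents with $s$ shared indices and $\|M^i\|_1\le1$. The blocks may have any size and entries of either sign. One agent sends a single message, and the other must estimate $\mathrm{opt}$ within $\varepsilon$ with probability at least $2/3$. Shared randomness is allowed. Let $b(s,\varepsilon)$ be the least worst-case length of the message.

**Theorem 4.** For $s\ge C$ and $0<\varepsilon\le10^{-5}$,
$$c\,s\min\{s,1/\varepsilon\}\ \le\ \log b(s,\varepsilon)\ \le\ C\,s\min\{s,1/\varepsilon\}\log(1/\varepsilon).$$

With interaction, Theorem 3 solves the same instances with a number of bits polynomial in $s$ and $\log(1/\varepsilon)$. The instances in the lower bound have doubly exponentially many private variables. Theorem 4 thus concerns summaries whose length, like (6), does not depend on $n$.

## IV. Theoretical Analysis

### A. Analysis of the balanced cutting-plane algorithm

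Put $r_j=\eta/(3d_j)$, and define
$$h_j=h_{P_j}-(2d_j+1)\log(2r_j),\qquad\Phi=\sup_{z\in\mathcal C}\sum_jw_jh_j(z_j).$$
The subtracted constants do not affect the maximizer in Algorithm 1.

**Lemma 2.** At all times $h_j\le H_j$. If $\beta-\alpha>2K\eta$, then $\Phi\ge0$ and the supremum is attained.

*Proof.* The answer at $0$ gives $\varphi_j(x)+\psi_j(\theta)\ge-2d_j-\eta\ge-3d_j$ for $x\in[-2,2]^{d_j}$. So $P_j$ lies in a box with sides at most $8d_j$, and
$$h_j\le(2d_j+1)\log\frac{8d_j}{2r_j}=H_j.$$

For $x,\theta\in\mathbb B^{d_j}$,
$$\varphi_j(x)+\psi_j(\theta)\le\max_{a\in\mathbb B^{d_j}}\{g_j(x)-g_j(a)+\theta\cdot a\}\le3d_j .$$
The models are admissible and $(2d_j+1)r_j\le\eta$. Hence $P_j$ contains the cube of half-side $r_j$ centered at
$$\big(x,\ \theta,\ \varphi_j(x)+\psi_j(\theta)+\eta\big).\tag{7}$$
The uniform density on that cube shows, by (F1), that $h_j\ge0$ at the point (7).

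Let $x^\circ$ attain $\alpha$. By the minimax theorem, $\beta=\sigma(\theta^\circ)-\sum_j\psi_j(\theta_j^\circ)$ for some $\theta^\circ\in\Theta$. Define $z_j^\circ$ by (7) at $(x_j^\circ,\theta_j^\circ)$. Then
$$\sum_jp_j^\circ=\alpha+\sigma(\theta^\circ)-\beta+K\eta<\sigma(\theta^\circ)-K\eta .$$
Thus $z^\circ\in\mathcal C$ and $\Phi\ge0$. The supremum is attained by upper semicontinuity on the compact set $\mathcal C\cap\prod_jP_j$. ∎

Every $z\in\mathcal C$ satisfies $\sum_j(p_j-\theta_j\cdot x_j)\le-K\eta$, because $\sigma(\theta)\le\theta\cdot x$. So the index required in a pass exists, and the algorithm is well defined.

**Lemma 3.** Suppose that a pass queries $g_j$ and is followed by another pass. Let $\Phi$ and $\Phi'$ be the potentials at the starts of these passes, and let $w$ be the weights in the first. Then $\Phi'\le\Phi-w_j/5$.

*Proof.* Let $z$ and $z'$ be the two maximizers. Let $q_i$ and $q_i'$ be the densities from (F1) on $P_i$ and $P_i'\subset P_i$, with means $z_i$ and $z_i'$.

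The query is $a=x_j$. Let $A$ be its answer. The nonconstant affine function
$$(x,\theta,p)\mapsto p-A(x)+A(a)-\theta\cdot a+\eta$$
is nonnegative on $P_j'$. At $z_j$ it equals $p_j-\theta_j\cdot x_j+\eta\le0$. By (F2), $q_j$ gives $P_j'$ mass at most $1-1/\mathrm e$. Since $q_j'$ is supported on $P_j'$, Jensen's inequality gives
$$\mathrm{KL}(q_j'\|q_j)\ge-\log(1-1/\mathrm e)>2/5.\tag{8}$$

We now use the argument behind Csiszár's Pythagorean inequality [18]. For $t\in[0,1]$, the densities $(1-t)q_i+tq_i'$ are supported on $P_i$, and their tuple of means lies in $\mathcal C$. Their weighted entropy is therefore largest at $t=0$. We may differentiate there, since $q_i$ is bounded above and away from zero on $P_i$, and $q_i'$ is bounded. This gives
$$\sum_iw_i\int(q_i-q_i')\log q_i\le0 .$$
Use $\mathrm{Ent}(q_i')=-\int q_i'\log q_i-\mathrm{KL}(q_i'\|q_i)$, the nonnegativity of KL, and (8). We obtain
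$$\sum_iw_i\,\mathrm{Ent}(q_i')\le\sum_iw_i\,\mathrm{Ent}(q_i)-\tfrac25w_j .$$
Equivalently, $\sum_iw_ih_i'(z_i')\le\Phi-\frac25w_j$. The weight update adds $w_jh_j'(z_j')/(5H_j)$, which is at most $w_j/5$ by Lemma 2. ∎

**Proof of Theorem 1.** A pass that queries $g_j$ increases $\sum_iH_iw_i$ by exactly $w_j/5$. By Lemma 3, the quantity $\Phi+\sum_iH_iw_i$ does not increase from the start of one pass to the start of the next. Initially it is at most $2K$.

At the start of any pass $\Phi\ge0$. So if $n_j$ earlier passes queried $g_j$, then
$$\Big(1+\frac1{5H_j}\Big)^{n_j}=H_jw_j\le2K .$$
As $H_j\ge1$, this gives $n_j\le6H_j\log(2K)$. Adding the initial query and the last pass proves the query bound and termination.

Clearly $\alpha\le g^*\le\sum_jg_j(\hat x_j)$. Take subgradients $\theta_j\in\partial g_j(\hat x_j)\subset\mathbb B^{d_j}$. Every recorded pair satisfies
$$\theta_j\cdot a-A(a)-\eta\le\theta_j\cdot a-g_j(a)\le\theta_j\cdot\hat x_j-g_j(\hat x_j).$$
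Hence $g_j(\hat x_j)\le\theta_j\cdot\hat x_j-\psi_j(\theta_j)$. Summing and using (4) gives $\sum_jg_j(\hat x_j)\le\beta\le\alpha+2K\eta$. ∎

### B. Analysis of the distributed asynchronous algorithm

**Proof of Lemma 1.** Root $U$. While more than $|U|/k$ nodes remain, take a deepest node whose remaining subtree has more than $|U|/k$ nodes, mark it, and delete that subtree. This marks at least one and at most $k-1$ nodes. Every component of unmarked nodes has size at most $|U|/k$.

Also mark the at most three nodes of $U$ incident to links that leave $U$. The smallest subtree $T$ containing the marked nodes has at most $k+2$ leaves, hence at most $k$ nodes of degree three. Mark those too.

The parts are the marked nodes and the components of unmarked nodes. A component adjacent to three marked nodes would contain a node of degree three in $T$, which is impossible. So at most two links leave each component. There are at most $2k+2$ marked nodes, and removing one increases the number of components by at most two. The number of parts is at most $3(2k+2)+1\le10k$. ∎

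**Lemma 4.** For $a$ in the cube, the reply of a level-$\ell$ cluster $U$ to Evaluate$(\bar a)$ is an $\eta_\ell$-answer for $g_U$ at $a$. Every message has $O(d\Lambda)$ bits, where $\Lambda=\log(dN/\delta)$.

*Proof.* We use induction from the single nodes upward. Let $A$ be the affine function before the rounding in step 3. We first show that it is an $(\eta_\ell/2)$-answer at $\bar a$.

This is clear for a single node. Otherwise the replies of the parts are valid by induction, so Theorem 1 applies. The function $G$ is admissible, because each boundary coordinate enters just one $\varphi_j$. By (5), $G\le g_U$ on the cube. Moreover,
$$G(\bar a)=\alpha\ge g_U(\bar a)-20k\eta_{\ell+1}=g_U(\bar a)-\eta_\ell/2 .$$
A supporting affine function of $G$ at $\bar a$ therefore has the stated property.

There are at most $3d$ boundary coordinates. So the reply $A^-$ has slope in the cube and satisfies $A-(6d+1)\gamma\le A^-\le A$ on the cube. Moving from $\bar a$ to $a$ changes each of $A$ and $g_U$ by at most $3d\gamma$. Hence
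$$A^-(a)\ge g_U(a)-\eta_\ell/2-(12d+1)\gamma\ge g_U(a)-\eta_\ell .$$

Since $f_\nu(0)=0$, we have $|g_U|\le3dN$ on the cube. All transmitted numbers are thus grid points of magnitude $O(dN)$. Also $(40k)^L\le80^LN\le N^8$, so $\log(1/\gamma)=O(\Lambda)$. A message has at most $3d+1$ such numbers and a header of $O(\log N)$ bits. ∎

**Proof of Theorem 2.** Each cluster receives requests only from the leader of the cluster just above it, and that leader waits for each reply. The contents of all messages are therefore independent of the delays, once ties are broken by a fixed rule.

*Communication.* By Lemma 4 and Theorem 1, one run of Algorithm 1 sends each part at most
$$Q=O(d\Lambda\log(20k))=O(d\Lambda^2)$$
Evaluate requests. Every cluster also receives exactly one Fix request. By induction, a level-$\ell$ cluster handles at most $(Q+1)^\ell$ requests. In particular the algorithm terminates.

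For each request, the leader of $U$ exchanges at most $10k(2Q+1)$ messages with the leaders of its parts. These messages travel inside $U$. A link lies inside at most one cluster of each level, so it carries at most
$$\sum_{\ell=0}^{L-1}10k(2Q+1)(Q+1)^\ell\le40k(Q+1)^L$$
messages. Since $k\le2N^{1/L}$, Lemma 4 gives the stated number of bits.

*Accuracy.* The final value of a link is chosen once, in the cluster where its ends fall into different parts, and is passed unchanged to both ends. Call the resulting assignment $x$, and write $g_U(x)$ for $g_U$ at the relevant coordinates of $x$.

For a split cluster $U$ of level $\ell$, Theorem 1 and the rounding of $\hat x$ give
$$\sum_jg_{U_j}(x)-g_U(x)\le20k\eta_{\ell+1}+10k\cdot3d\gamma\le\eta_\ell\le\delta/N .$$
Each split has at least two parts, so fewer than $N$ clusters are split. The sum of the left sides over these clusters telescopes to $\sum_\nu f_\nu(x)$ minus the minimum in (3). This difference is therefore at most $\delta$. ∎

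**Proof of Theorem 3.** We have $m\le N\le2m$, $d\le s^2$ and $\log(dN/\delta)=O(\log(sm/\varepsilon))$. So Theorem 2 gives (6). The repair pass adds only $O(s^2\log(sm/\varepsilon))$ bits per link.

An optimal solution of (1) shows that the minimum in (3), for the functions (2), is at most $\mathrm{opt}/\rho$. Let $x$ be the output of Algorithm 2, and let $Y^\nu$ attain (2) at $x$, with $Y^\nu=X^i$ at the first node of agent $i$. Put
$$F=\sum_i\langle M^i,X^i\rangle,\qquad D=\sum_\nu\sum_{e\ni\nu}\|Y^\nu_e-x_e\|_1 .$$
Then $F+\rho D\le\mathrm{opt}+\varepsilon/2$. Both $|F|$ and $|\mathrm{opt}|$ are at most $m$. Consequently
$$F\le\mathrm{opt}+\varepsilon/2,\qquad D\le3m/\rho=\Delta\le\varepsilon .$$

Suppose that $a,b\in J_i\cap J_j$ with $i\ne j$. By the running intersection property, every node and link on the path between the first nodes of $i$ and $j$ holds the entry $(a,b)$. The triangle inequality along this path gives $|X^i_{ab}-X^j_{ab}|\le D$. So far we have used only that (1) is feasible and that the sets $\mathcal F_i$ are compact and convex with entries in $[-1,1]$. This proves (b).

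For (a), the matrices $\tilde X^i$ agree on all overlaps and have unit diagonal. The difference $\tilde X^i-X^i$ is supported on $S_i\times S_i$, and its entries have magnitude at most $2\Delta$. Its spectral norm is thus at most $2s\Delta=\tau$. Hence the matrices $(\tilde X^i+\tau I)/(1+\tau)$ are correlation matrices, and they agree on all overlaps.

Each entry of the output differs from that of $X^i$ by at most $2\Delta+\tau\le2\tau$. The cost therefore increases by at most $2\tau m=12sm^2/\rho=\varepsilon/2$. ∎

### C. Analysis of algorithms with a single message

We view correlation matrices as Gram matrices of unit vectors. On $s\times s$ matrices, use the inner product $\langle X,Y\rangle_*=s^{-2}\langle X,Y\rangle$, with norm $\|\cdot\|_*$ and distance $\mathrm{dist}_*$.

The next lemma shows that a block of bounded total weight can encode an arbitrary finite set. Its construction adapts the long code and its Fourier analysis [19], together with a four-point direct-sum test [20].

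**Lemma 5.** Let $\mathcal Y$ be a finite nonempty set of $s\times s$ correlation matrices, and let $q\ge4$ be even. There is a nonnegative cost $E_{\mathcal Y}$, linear in the Gram matrix of shared unit vectors $v_1,\dots,v_s$ and finitely many private unit vectors, whose coefficient matrix has $\ell_1$ norm at most $80$. If $X$ is the Gram matrix of the shared vectors, the following hold.

(a) If $X\in\mathcal Y$, the private vectors can be chosen so that $E_{\mathcal Y}\le(\pi/q)^2$.

(b) For every choice of the vectors, $\mathrm{dist}_*(X,\mathrm{conv}\,\mathcal Y)\le7\sqrt{E_{\mathcal Y}}+\pi/q$.

*Proof.* Let $\Gamma$ be the group of multiples of $2\pi/q$ modulo $2\pi$. Introduce a private vector $z_u$ for each $u\in\Gamma^{\mathcal Y}$. Choose $\omega_{ab}\in\Gamma^{\mathcal Y}$ so that its coordinate $Y$ lies in $[0,\pi]$ and is within $\pi/q$ of $\arccos Y_{ab}$. For each triple $(a,b,u)$, introduce four more private vectors $t_1,\dots,t_4$.

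Let $u,u'\in\Gamma^{\mathcal Y}$, $h\in\Gamma$ and $a,b\in\{1,\dots,s\}$ be independent and uniform. Obtain $\tilde u,\tilde u'$ from $u,u'$ by swapping each coordinate independently with probability $1/2$. Let $\mathbf 1$ be the all-ones vector. Define $E_{\mathcal Y}=E_1+E_2+E_3$, where
$$\begin{aligned}
E_1&=\mathbb E\,\|z_u+z_{u'}-z_{\tilde u}-z_{\tilde u'}\|^2,\\
E_2&=\mathbb E\,\|z_{u+h\mathbf 1}+z_{u-h\mathbf 1}-2(\cos h)z_u\|^2,\\
E_3&=\mathbb E\big[\|t_1+t_2-v_a-v_b\|^2+\|t_3+t_4-z_u-z_{u+\omega_{ab}}\|^2+\|t_1-t_2-t_3+t_4\|^2\big].
\end{aligned}$$
Each of the five squares has total coefficient weight at most $16$.

(a) Let $X=Y\in\mathcal Y$, and take $z_u=(\cos u_Y,\sin u_Y)$. Then $E_1=E_2=0$. Let $\zeta$ be a unit vector orthogonal to all $v_a$ and $z_u$. With $\phi=\arccos Y_{ab}$ and $\omega=(\omega_{ab})_Y$, take the unit vectors
$$t_{1,2}=\tfrac12(v_a+v_b)\pm\sin(\phi/2)\,\zeta,\qquad t_{3,4}=\tfrac12(z_u+z_{u+\omega_{ab}})\pm\sin(\omega/2)\,\zeta .$$
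The first two squares in $E_3$ vanish. The third is at most $(\phi-\omega)^2\le(\pi/q)^2$.

(b) Write $z_u=\sum_\kappa\hat z_\kappa\exp(\mathrm i\kappa\cdot u)$, where $\kappa\in\mathbb Z_q^{\mathcal Y}$. The masses $\mu_\kappa=\|\hat z_\kappa\|^2$ sum to one.

Suppose that $\kappa$ has at least two nonzero coordinates. With probability at least $1/2$, some of them are swapped and some are not. In that case the expression inside $E_1$, as a function of $(u,u')$, has coefficient $\hat z_\kappa$ at frequency $(\kappa,0)$. By Parseval's identity, these $\kappa$ have total mass at most $2E_1$.

Suppose that the coordinate sum $j$ of $\kappa$ is not $\pm1$ modulo $q$. By orthogonality, its contribution to $E_2$ is $4\mu_\kappa\,\mathbb E(\cos jh-\cos h)^2\ge2\mu_\kappa$.

Thus the total mass $\lambda$ of the frequencies other than the signed coordinate vectors is at most $\min\{1,2E_{\mathcal Y}\}\le\sqrt{2E_{\mathcal Y}}$. Put
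$$Z_{ab}=\mathbb E_u\,z_u\cdot z_{u+\omega_{ab}}=\sum_\kappa\mu_\kappa\cos(\kappa\cdot\omega_{ab}).$$
Moving the mass $\lambda$ to one coordinate vector shows that $Z$ is entrywise within $2\lambda+\pi/q$ of a matrix in $\mathrm{conv}\,\mathcal Y$.

For two pairs of unit vectors, the inner products differ by at most twice the distance between their sums. The same holds with differences in place of sums. Apply this to the three squares in $E_3$, then use the Cauchy–Schwarz and Jensen inequalities. This gives $\|X-Z\|_*^2\le12E_3$. Since $\sqrt{12}+2\sqrt2<7$, (b) follows. ∎

**Lemma 6.** For $s\ge C$ and each integer $1\le r\le s/4$, there is a set $\mathcal P$ of at least $\exp(csr)$ correlation matrices of order $s$, each at $\|\cdot\|_*$-distance at least $1/(2\sqrt r)$ from the convex hull of the others.

*Proof.* Let $Y=V^\top V$, where $V$ is uniform in $\{\pm r^{-1/2}\}^{r\times s}$. Its rank is at most $r$ and its trace is $s$, so $\|Y\|_*^2\ge1/r$. With probability at least $1/2$ we have $\|Y\|\le Cs/r$ [21, Thm. 4.4.5]. Fix such a $Y$.

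For an independent copy $Y'$, we have $\langle Y,Y'\rangle=\xi^\top B\xi$, where $\xi$ is a vector of independent signs and $B=I_r\otimes Y/r$. Here $\mathrm{tr}\,B=s$, $\|B\|\le Cs/r^2$ and $\|B\|_F^2\le Cs^2/r^2$. The Hanson–Wright inequality [21, Thm. 6.2.1] states that
$$\Pr\{\xi^\top B\xi>\mathrm{tr}\,B+t\}\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$
Taking $t=s^2/(4r)\ge s$ gives $\Pr\{\langle Y,Y'\rangle_*>1/(2r)\}\le2\exp(-csr)$.

Now draw matrices independently, conditioned on the norm bound. The conditioning at most doubles this probability. A union bound gives $\exp(csr)$ matrices, for a smaller $c$, whose pairwise inner products are at most $1/(2r)$. If $Y$ is one of them and $Z$ is a convex combination of the others, then $\langle Y-Z,Y\rangle_*\ge\|Y\|_*^2/2$. Hence $\|Y-Z\|_*\ge\|Y\|_*/2\ge1/(2\sqrt r)$. ∎

**Proof of Theorem 4.** *Lower bound.* Put $r=\lfloor\min\{s/4,10^{-5}/\varepsilon\}\rfloor$ and take $\mathcal P$ from Lemma 6. Give the sender the cost $E_{\mathcal Y}/80$ for a nonempty $\mathcal Y\subset\mathcal P$. Give the receiver the cost $E_{\{Y\}}/80$ for some $Y\in\mathcal P$.

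If $Y\in\mathcal Y$, then $\mathrm{opt}\le(\pi/q)^2/40$ by Lemma 5(a). Otherwise Lemmas 5(b) and 6 show that every feasible assignment satisfies
$$\frac1{2\sqrt r}\le10\sqrt{E_{\mathcal Y}+E_{\{Y\}}}+\frac{2\pi}q .$$
For large $q$ this gives $\mathrm{opt}\ge1/(40000r)$, and the two cases differ by more than $2\varepsilon$.

The receiver can therefore decide whether $Y\in\mathcal Y$. Keeping one fixed matrix in $\mathcal Y$, this is the indexing problem on $|\mathcal P|-1$ bits. Its one-way randomized complexity is $\Omega(|\mathcal P|)$ [22].

*Upper bound.* We reduce the dimension and discretize, as in [23]. Put $r=\min\{s,\lceil16/\varepsilon\rceil+1\}$. If $r=s$, the shared vectors of an optimal solution lie in $\mathbb R^r$.

If $r<s$, we use the following consequence of [24, Thm. 1]. Restricting an SDP with diagonal constraints to rank $r$ changes its optimum by at most $1/(r-1)$ times the range of its objective. That range is at most $4$ here, so the loss is at most $\varepsilon/4$.

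Take an $(\varepsilon/16)$-net of the unit sphere in $\mathbb R^r$ with at most $(48/\varepsilon)^r$ points. Moving the shared vectors to the net changes the total cost by at most $\varepsilon/4$. For each $s$-tuple of net points, the sender transmits its minimum cost given these shared vectors, with precision $\varepsilon/4$. The receiver adds its own minimum cost and takes the smallest sum. Every exact sum is the cost of a feasible solution, so the result is within $\varepsilon$ of $\mathrm{opt}$. The message has $(48/\varepsilon)^{rs}\,O(\log(1/\varepsilon))$ bits. ∎

## V. Conclusion

Under Assumption 1, and with local computation uncharged, an SDP with diagonal constraints can be solved globally with $m^{o(1)}$ bits on every link when $s\log(1/\varepsilon)=m^{o(1)}$. This holds for every normalized cost and all finite delays. It extends to bounded local convex constraints with approximate agreement on the overlaps. For blocks of unrestricted size and sign, a single message cannot replace the interaction without becoming exponentially long.

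We do not know whether a number of bits per link polynomial in $s$ and $\log(m/\varepsilon)$ suffices. Another open task is to reach the present bound with local steps as cheap as the low-rank updates of [1].
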